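\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,algorithm,algpseudocode,enumerate,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Propn}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Aspn}{Assumption}

\newcommand{\defeq}{\triangleq}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\LARGE\bf Nonstochastic Bandits with Unimodal Running Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonstochastic bandits with an infinite sequence of experts in which structure is imposed only on cumulative rewards. At each time, the running total is approximately unimodal in the expert index. The mode may move freely, and the rewards of a single round need not have any shape. We give an algorithm that queries one expert per round and satisfies a high-probability regret bound determined by the suboptimality gaps. For concave running totals, the regret is $\sqrt{T}$ times a polylogarithm of the horizon $T$ and the unknown index of the best expert, whatever the number of actions. More generally, it is $\tO(\sqrt{\kappa T})$, where $\kappa$ measures the growth of the sets of near-optimal experts, and this rate is optimal. Two lower bounds delimit the result. Concavity over doubling epochs alone permits regret $\Omega(T^{2/3})$. If the index is two-dimensional, concavity of every running total permits regret $\Omega(T^{6/11})$. Hence convexity of the cumulative losses suffices for $\tO(\sqrt{T})$ bandit regret in dimension one and in no higher dimension.
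\end{abstract}

\section{INTRODUCTION}
In the nonstochastic bandit problem with expert advice~\cite{auer}, a \emph{learner} repeatedly chooses among $K$ actions, sees only the reward of its choice, and competes with the best expert in hindsight. With $N$ unstructured experts and horizon $T$, the optimal \emph{regret} is of order $\sqrt{KT}$ up to logarithms if all advice can be read~\cite{auer,beygelzimer,chase}. It is of order $\sqrt{NT}$ if only one expert can be queried per round~\cite{kale}. A very large pool of experts therefore requires either many queries or some structure.

Meng, Sarkar, and Dahleh~\cite{meng} studied a countably infinite pool. Their algorithm BEES has regret $\tO(i^*K+\sqrt{KT})$ in its basic configuration, where $i^*$ is the index of the best expert, and makes a number of queries per round that grows polynomially in $T$. They also proposed an unusual kind of structure. When experts are model classes of increasing complexity, performance should first rise and then fall with the index. This is plausible only for \emph{total} rewards, so they assumed unimodality of the total over each epoch and nothing about individual rounds. Their algorithm for this case did better in simulations, but its regret bound was the same as without structure. They asked for gap-dependent bounds that would establish an acceleration.

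The underlying question is whether structure in cumulative rewards helps against an adversary at all. The usual methods for structured bandits extrapolate from each round's reward function, or restart and apply the structure to the rounds that follow. Neither step is available here, because the difference of two unimodal totals need not be unimodal. To know where it stands, the learner must estimate the past rewards of experts that it never queried.

\emph{Our Contributions:} We show that cumulative structure helps if it holds along the way. Suppose that, on the first $N$ experts, the running total at every time is within $\sigma$ of a unimodal function. Our algorithm, \textbf{M}ultiresolution \textbf{E}xpert \textbf{S}earc\textbf{h} (MESH), queries one expert per round and knows neither $N$ nor $\sigma$. Theorem~\ref{thm:main} bounds its regret in terms of the suboptimality gaps, with high probability and against adaptive adversaries. The bound does not involve $K$. For concave or power-law profiles it is $\tO(\sqrt{T}+\sigma)$, where $\tO$ hides polylogarithmic factors in $T$, $N$, and the inverse error rate. This replaces the factor $\sqrt{N}$ of the unstructured problem by a polylogarithm. With one tuned parameter, the bound is $\tO(\sqrt{\kappa T}+\sigma)$ for profiles whose near-optimal sets have growth ratio $\kappa$.

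Theorem~\ref{thm:lower} gives three lower bounds. First, the rate $\sqrt{\kappa T}$ is optimal. Second, the epoch-wise assumption of~\cite{meng} is too weak for such a result, even when strengthened to concavity: it admits instances with $K\approx T^{1/3}$ and regret $\Omega(\sqrt{KT})$. Third, the linear order is essential. For a $d$-dimensional index, concave running totals permit regret $\Omega(T^{\alpha_d})$, where
\begin{equation}\label{eq:alpha}
\alpha_d\defeq\frac{d(d+1)}{d^2+4d-1}.
\end{equation}
This exponent exceeds $1/2$ for every $d\ge2$ and tends to $1$. In contrast, concavity of each round gives $\tO(\sqrt{T})$ in every fixed dimension.

\emph{Related Work:} Unimodal bandits have been studied with stochastic rewards, including abruptly or slowly changing means~\cite{yu,combes,combes2}. Against an adversary, $\tO(\sqrt{T})$ regret is known when \emph{every round} is concave, first in one dimension~\cite{bdkp} and then in general~\cite{hazan,ble,bakhtiari}. Our upper bound contains the one-dimensional result, with more logarithmic factors. Cheng, Hatano, and Takimoto~\cite{cheng} allow perturbations of convex losses but pay for the sum of their absolute values, which can be linear in $T$ in our setting even when $\sigma=0$. Zuo~\cite{zuo} studies ordered experts with losses of bounded variation in each round, where one-point feedback still costs $\sqrt{NT}$.

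Two earlier algorithms are closest in method. Hazan and Li~\cite{hazan} fit an envelope to estimates on a grid, but rely on restarts and hence on convexity over subintervals of time. Podimata and Slivkins~\cite{podimata} refine a partition and let new cells inherit old estimates, an idea that we use. They assume a Lipschitz condition in each round, and their bound counts every arm that is near-optimal at some time. It thus remains at the $T^{2/3}$ rate of uniform discretization~\cite{kleinberg} when the leader sweeps an interval. Our subroutine draws on potential-based weighting~\cite{cbl}, sleeping bandits~\cite{nguyen}, and the idea of exploring an arm less as it falls behind~\cite{dani}.

\emph{Outline:} Section~\ref{sec:problem} states the model. Section~\ref{sec:probes} develops a subroutine for a changing finite set of experts. Section~\ref{sec:mesh} builds MESH on it and proves the regret bound. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} concludes.

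\section{PROBLEM FORMULATION}\label{sec:problem}
Write $[N]\defeq\{1,\dots,N\}$. Fix a horizon $T\ge2$ and an error rate $\delta\in(0,1]$, and put $\ell\defeq\ln(4T^3/\delta)$.

In round $t\in[T]$, the adversary chooses rewards $r(t)\in[0,1]^K$ and, for each expert $i\ge1$, a probability vector $\xi^i(t)$ over the actions. These choices may depend on earlier rounds. The learner queries one expert, takes an action, and observes its reward $Y(t)$. Let
\begin{gather*}
y_i(t)\defeq\langle\xi^i(t),r(t)\rangle,\qquad R_i(t)\defeq\sum_{s\le t}y_i(s),\\
H_i(t)\defeq\sum_{s\le t}Y(s)-R_i(t).
\end{gather*}
We call $R_i(t)$ the \emph{running total} of expert $i$ and $H_i(t)$ the learner's \emph{lead} over $i$. Define $\Reg(T;N)\defeq-\min_{i\in[N]}H_i(T)$. If $N\ge i^*$, this is the regret against the whole infinite sequence.

A function $U$ on an ordered set is \emph{unimodal} if $U(j)\ge\min\{U(i),U(k)\}$ whenever $i<j<k$. Plateaus are allowed. We call $F$ a \emph{valley} if $-F$ is unimodal.

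\begin{Aspn}\label{as:unimodal}
Let $N=2^n+1$ with $n\ge1$, and let $\sigma\ge0$. For each $t\in[T]$, there is a unimodal $U_t:[N]\to\mathbb{R}$ such that $|R_i(t)-U_t(i)|\le\sigma$ for all $i\in[N]$.
\end{Aspn}

The smallest $N\ge i^*$ of this form is at most $2i^*+1$. Assumption~\ref{as:unimodal} is not comparable with that of~\cite{meng}. It concerns every time $t$, but it tolerates noise, lets the mode move in both directions, and ignores experts beyond $N$.

For an example, let $T$ be even and
\[
R_i(t)=\tfrac{t}{2}-\tfrac12\min\{t,T/2\}\,|i/N-m_t|,
\]
where $m_t=1/2$ for $t\le T/2$, after which $m_t$ moves within $[1/4,3/4]$ by steps of $\pm1/T$. Every running total is concave. For large $N$ and $T$, each reward function in the second half is essentially a step of height $1/2$, at constant distance from all concave functions.

Unimodality alone allows one good expert to hide on a plateau, so any useful bound must involve the gaps. Let
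\[
S_t(g)\defeq\big|\{i\in[N]:U_t(i)\ge\max U_t-g\}\big|.
\]
With $\Lambda\defeq108n$, define for $x>0$
\begin{equation}\label{eq:gamma}
\Gamma(x)\defeq\sup\Big\{g>0:\exists t\in[T],\ \frac{S_t(\Lambda g)}{S_t(g)}>\frac{xg}{t}\Big\}.
\end{equation}
To interpret this quantity, suppose that $\max U_t-U_t(i)=t\Delta_i$ for fixed gaps $\Delta_i$. Let $\kappa(\Delta)$ be the ratio of the number of $\Lambda\Delta$-optimal experts to the number of $\Delta$-optimal experts. In a stochastic problem, finding one of the latter among the former costs about $\kappa(\Delta)/\Delta$. Here $\Gamma(x)=T\sup\{\Delta:\kappa(\Delta)/\Delta>x\}$, which is the cost of leaving unresolved the gaps that an exploration budget $x$ cannot cover.

\section{NONSTOCHASTIC BANDITS WITH A CHANGING SET OF EXPERTS}\label{sec:probes}
We first solve a tracking problem. A calling procedure opens and closes \emph{probes} on experts. While a probe is open, we must estimate the change in the lead over its expert and prevent that lead from dropping by much. The budget limits the probes open at one time, and there is no charge for opening one.

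\subsection{The Algorithm}
A probe $z$ has an expert $i_z$, an opening time $s_z\ge0$, a \emph{tolerance} $b_z$, and a \emph{cap} $v_z$. It is open from round $s_z+1$ until the caller closes it. The caller acts between rounds, using past observations. Several probes may share an expert. Let $\PP_t$ be the set of probes open in round $t$. For $z\in\PP_t$, the quantity to be estimated is
\[
D_z(t)\defeq H_{i_z}(t)-H_{i_z}(s_z).
\]
Exp3.T (Algorithm~\ref{alg:track}), where ``T'' stands for tracking, takes a budget $\lambda\ge1$ and uses the constants
\[
c\defeq8\ell^2,\qquad b_0\defeq56\ell^4\lambda.
\]
If $\PP_t$ is empty, it follows expert $1$.

\begin{algorithm}[ht]
\caption{Exp3.T}\label{alg:track}
\begin{algorithmic}
\State {\bfseries Input:} $\delta$, $T$, $\lambda$
\For{$t=1,\dots,T$}
\State Receive $\PP_t$; set $\hat D_z(s_z)\gets0$ for new probes.
\For{$z\in\PP_t$}
\State $w_z(t)\gets\exp\big(-\ell-\ell\hat D_z(t-1)/b_z\big)$.
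\State $\gamma_z(t)\gets c\,(b_z+t-s_z)/b_z^2$.
\EndFor
\State Draw $Z_t\in\PP_t$ from $p_z(t)\propto w_z(t)+\gamma_z(t)$.
\State Sample an action from the advice of $i_{Z_t}$; get $Y(t)$.
\For{$z\in\PP_t$}
\State $\hat d_z(t)\gets(1-Y(t))\big(\ind{Z_t=z}/p_z(t)-1\big)$.
\State $\hat D_z(t)\gets\hat D_z(t-1)+\hat d_z(t)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The exploration rate $\gamma_z(t)$ \emph{increases} with the age of the probe. With a constant rate, an adversary could penalize each newly opened probe, and the total cost would grow with the number of probes ever opened. With a linearly increasing rate, the cost of a probe is proportional to its lifetime, while its variance is a harmonic sum.

\subsection{Properties}
Assumption~\ref{as:caller} lists the rules for the caller. We call $v_z/b_z^2$ the \emph{load} of probe $z$.

Let $\tau$ be the first round in which $\sum_{z\in\PP_t}w_z(t)>1$, or $T+1$ if there is none. Let $X_t\defeq c/(2b_{Z_t}p_{Z_t}(t))$, with $X_t=0$ if $\PP_t$ is empty. Let $\mathfrak{E}$ be the event that
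\begin{gather*}
|\hat D_z(t)-D_z(t)|\le b_z\quad\text{for all }t<\tau,\ z\in\PP_t,\\
\text{and}\quad\sum_{t<\tau}X_t\le c\lambda\ell+\ell.
\end{gather*}
Lemma~\ref{lem:conc} shows that $\mathfrak{E}$ is likely. Lemma~\ref{lem:potential} shows that the weights then stay small throughout. Proposition~\ref{prop:track} is their immediate consequence. The lemmas are proved in the appendix.

\begin{Aspn}\label{as:caller}
(i) Every probe has $b_0\le b_z\le\min\{v_z,T\}$. (ii) In every round, $\sum_{z\in\PP_t}v_z/b_z^2\le\lambda/(t+b_0)$. (iii) If $\hat D_z(t)\ge v_z$, then $z$ is closed after round $t$.
\end{Aspn}

\begin{Lemma}\label{lem:conc}
Under Assumption~\ref{as:caller}, $\mathbb{P}(\mathfrak{E})\ge1-\delta$.
\end{Lemma}

\begin{Lemma}\label{lem:potential}
Under Assumption~\ref{as:caller}, on $\mathfrak{E}$ we have $\tau=T+1$ and $\hat D_z(t)\ge-b_z$ for all $t\in[T]$ and $z\in\PP_t$.
\end{Lemma}

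\begin{Propn}\label{prop:track}
Under Assumption~\ref{as:caller}, with probability at least $1-\delta$, all $t\in[T]$ and $z\in\PP_t$ satisfy
\begin{equation}\label{eq:track}
|\hat D_z(t)-D_z(t)|\le b_z,\qquad\hat D_z(t)\ge-b_z.
\end{equation}
\end{Propn}

\section{SEARCH AMONG INFINITELY MANY EXPERTS}\label{sec:mesh}
MESH (Algorithm~\ref{alg:mesh}) takes a parameter $\beta\in[1,T]$. It maintains one \emph{mesh} for each pair $(n,B)$, where $n\in[T]$ and $B\in[T]$ is a power of two. All meshes submit their probes to a single copy of Exp3.T. The mesh $(n,B)$ attempts to estimate $B+H_i(t)$ to constant \emph{relative} accuracy for all $i\le N=2^n+1$. If it succeeds, these quantities are positive and the regret is at most $B$. We describe one mesh, with $\theta\defeq1/(36n)$ and $\bar t\defeq t+1+b_0$.

\emph{Trackers.} A tracker started on an expert with value $v_0$ sets its \emph{base} to $v=v_0$ and opens a probe $z$ with cap $v$ and tolerance $\theta v$. Its \emph{reading} is $v+\hat D_z(t)$. When the reading reaches $2v$ or more, the tracker is \emph{renewed}: the reading becomes the base, and the probe is replaced by one with the corresponding cap and tolerance. Discarding a tracker closes its probe.

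\emph{Layers.} For $0\le k\le n$, let
\[
G_k\defeq\{1+j2^{n-k}:0\le j\le2^k\}.
\]
For $k<n$, a \emph{cell} of layer $k$ is a pair of consecutive points $x^-<x^+$ of $G_k$. Its midpoint $x$ belongs to $G_{k+1}$. Each expert in $[N]\setminus\{1,N\}$ is the midpoint of exactly one cell. At time $t$, the mesh constructs a valley $f^k_t$ on each $G_k$, from coarse to fine. Given $f^k_t$ and a cell of layer $k$, write
\[
m\defeq\min f^k_t,\qquad u\defeq\min\{f^k_t(x^-),f^k_t(x^+)\}.
\]
The cell is \emph{steep} if $\max\{f^k_t(x^-),f^k_t(x^+)\}>(1+\theta)u$, and \emph{low} if $u\le2m$. All steep cells are \emph{marked}. The low cells are also marked if their number is at most
\[
Q\defeq2+\frac{2\beta\theta m}{n^4\bar t}.
\]
Midpoints of marked cells are tracked, and the others are interpolated. The valley shape is then restored by
\[
(\mathsf{V}h)(x)\defeq\max\Big\{\min_{x'\le x}h(x'),\ \min_{x'\ge x}h(x')\Big\}.
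\]
The operator $\mathsf{V}$ is monotone and positively homogeneous. Its output is a valley, and it fixes every valley.

\emph{Halting.} A mesh is halted permanently at time $t$, and all its probes are withdrawn, if the probes it proposes for round $t+1$ include a tolerance outside $[b_0,T]$ or have total load above $300\beta/(n^2\bar t)$.

\begin{algorithm}[ht]
\caption{Multiresolution Expert Search (MESH)}\label{alg:mesh}
\begin{algorithmic}[1]
\State {\bfseries Input:} $\delta$, $T$, $\beta$
\State Initialize Exp3.T with $\lambda=600\ell\beta$.
\State In each mesh, set $h_{-1}\equiv B$ and start trackers on experts $1$ and $N$ with value $B$.
\For{$t=0,\dots,T$}
\For{each mesh that is not halted}
\State Renew the trackers that are due.
\State $f^0_t\gets$ the readings at $1$ and $N$.
\For{$k=0,\dots,n-1$}
\For{each cell of layer $k$, with midpoint $x$}
\If{the cell is marked}
\State If $x$ has no tracker, start one with value $h_{t-1}(x)$.
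\State $h_t(x)\gets$ the reading at $x$.
\Else
\State Discard any tracker at $x$.
\State $h_t(x)\gets u$.
\EndIf
\EndFor
\State Extend $f^k_t$ to $G_{k+1}$ by $h_t$, and apply $\mathsf{V}$ to obtain $f^{k+1}_t$.
\EndFor
\State Apply the halting rule.
\EndFor
\State If $t<T$, play round $t+1$ of Exp3.T.
\EndFor
\end{algorithmic}
\end{algorithm}

The grids need not be stored. Neither interpolation nor $\mathsf{V}$ increases the number of steps of a step function, so each $f^k_t$ has $\mathcal{O}(1)$ steps per tracker.

Three facts drive the analysis. A new tracker inherits its error from a \emph{coarser} layer, so errors accumulate over $n$ layers, however often trackers are replaced. A reading never falls much below its starting value, so an inherited error stays small in relative terms. Finally, interpolation can fail only in the cell that contains the mode, and a failure there exhibits a narrow peak on a wide plateau, which is what $\Gamma$ measures.

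Lemma~\ref{lem:tracker}, proved in the appendix, records the properties of trackers. Theorem~\ref{thm:main} is the main result, and Corollary~\ref{cor:main} evaluates it for particular profiles.

\begin{Lemma}\label{lem:tracker}
Suppose that \eqref{eq:track} holds. Let a tracker on expert $i$ be started at time $s$ with value $v_0>0$. Its base $v$ and reading $\hat F$ at a time $t\ge s$, after any renewal, satisfy $v\ge v_0$, $(1-\theta)v\le\hat F<2v$, and
\[
\big|\hat F-v_0-H_i(t)+H_i(s)\big|\le2\theta v.
\]
\end{Lemma}

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for MESH with probability at least $1-\delta$. For every $n$, $\sigma$, and $(U_t)$ for which the realized rewards satisfy Assumption~\ref{as:unimodal},
\[
\Reg(T;N)\le Cn\Big[\ell^5\beta+\frac{n^5T}{\beta}+\sigma+\Gamma\Big(\frac{\beta}{n^4}\Big)\Big].
\]
\end{Thm}

\begin{Cor}\label{cor:main}
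On the event of Theorem~\ref{thm:main}, the following hold under Assumption~\ref{as:unimodal}.
\begin{enumerate}[(i)]
\item If $S_t(\Lambda g)\le\kappa S_t(g)$ for all $t$ and $g>0$, the regret is $\tO(\beta+\kappa T/\beta+\sigma)$. For $\kappa\le T$ and $\beta=\sqrt{\kappa T}$, it is $\tO(\sqrt{\kappa T}+\sigma)$.
\item If every $U_t$ is concave and $\beta=\sqrt{T}$, the regret is $\mathcal{O}\big((n\ell^5+n^6)\sqrt{T}+n\sigma\big)$.
\item Fix $\nu>0$ and $L\ge1$. If for each $t$ there are $a_t>0$ and $m_t\in[N]$ such that, for all $i\in[N]$,
\[
a_t|i-m_t|^\nu\le\max U_t-U_t(i)\le La_t|i-m_t|^\nu,
\]
then $\beta=\sqrt{T}$ gives regret $\tO(\sqrt{T}+\sigma)$.
\end{enumerate}
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $1+\log_2T\le\ell$ values of $B$, and $\sum_nn^{-2}\le2$. The halting and renewal rules therefore enforce Assumption~\ref{as:caller} on every run. By Proposition~\ref{prop:track}, we may assume \eqref{eq:track}. The rest of the proof is deterministic.

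Fix $n$, $\sigma$, and $(U_t)$, and write $\Gamma=\Gamma(\beta/n^4)$. Let $B$ be the smallest power of two that exceeds
\begin{equation}\label{eq:B}
72n(b_0+1+2\sigma+\Gamma)+2\cdot10^5\,n^6T/\beta.
\end{equation}
Since $b_0=33600\ell^5\beta$, it suffices to prove that $\Reg(T;N)\le B$. This is trivial if $B>T$. Otherwise the mesh $(n,B)$ exists, and
\begin{equation}\label{eq:slack}
\theta B/2>b_0+1+2\sigma+\Gamma.
\end{equation}
Define $F_{-1}=F_0\equiv B$ and, for $t\ge1$,
\[
F_t(i)\defeq B+\sum_{s\le t}Y(s)-U_t(i).
\]
Each $F_t$ is a valley, and $|F_t(i)-B-H_i(t)|\le\sigma$, where $H_i(-1)=H_i(0)=0$. Call a number $f>0$ \emph{$\epsilon$-accurate} for a number $F$ if $|f-F|\le\epsilon f$. For $0\le k\le n$, put
\[
\epsilon_k\defeq6\theta(k+1)\le\tfrac13,\quad B_k\defeq(1-\theta)^{k+1}B\ge\tfrac{B}{2}.
\]
We prove three claims by induction on $t\ge0$ and, for each $t$, on $k$.
\begin{enumerate}[(a)]
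\item On $G_k$, the function $f^k_t$ is at least $B_k$ and is $\epsilon_k$-accurate for $F_t$.
\item At the midpoint $x$ of an unmarked cell of layer $k$, the value $h_t(x)$ is at least $B_k$ and is $(\epsilon_k+2\theta)$-accurate for $F_t(x)$.
\item The mesh is not halted at time $t$.
\end{enumerate}

\emph{Step 1: Accuracy of a tracker.} Suppose that a tracker on $i$ was started at time $s\le t$ with a value $v_0\ge B/2$ that is $\epsilon$-accurate for $F_{s-1}(i)$, where $\epsilon\le1/3$. The difference between $F_t(i)-F_{s-1}(i)$ and $H_i(t)-H_i(s)$ is at most $1+2\sigma\le\theta v_0$ in absolute value. Lemma~\ref{lem:tracker} gives $\hat F\ge(1-\theta)v_0$ and
\begin{equation}\label{eq:reading}
|\hat F-F_t(i)|\le(\epsilon+3\theta)v\le(\epsilon+4\theta)\hat F.
\end{equation}
The last inequality uses $\hat F\ge(1-\theta)v$ and $\epsilon+4\theta\le1$. Taking $s=0$ and $\epsilon=0$ proves (a) for $k=0$.

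\emph{Step 2: Claim (a) for $k$ implies (b) for $k$.} Consider an unmarked cell, so that $h_t(x)=u\ge m\ge B_k$. The cell is not steep and $F_t$ is a valley. Hence
\[
F_t(x)\le(1+\epsilon_k)(1+\theta)u\le(1+\epsilon_k+2\theta)u.
\]
Let $\underline F\defeq\min\{F_t(x^-),F_t(x^+)\}\ge(1-\epsilon_k)u$, and let $g\defeq\theta m$. For the lower bound, it suffices to show that $F_t(x)\ge\underline F-g$. Suppose instead that
\begin{equation}\label{eq:peak}
F_t(x)<\underline F-g.
\end{equation}
The valley property then gives $F_t(i)\ge\underline F$ for all $i\le x^-$ and all $i\ge x^+$. Every expert within $g$ of $\min F_t$ thus lies strictly inside the cell, and
\begin{equation}\label{eq:narrow}
S_t(g)<2^{n-k}.
\end{equation}
It also follows that $\underline F=\min_{G_k}F_t\le4m/3$, whence $u\le3\underline F/2\le2m$. The cell is low and unmarked, so there are more than $Q$ low cells.

The set $J=\{i\in G_k:f^k_t(i)\le2m\}$ consists of consecutive grid points, and there are at most $|J|+1$ low cells. The interval $[\min J,\max J]$ therefore contains more than $(Q-2)2^{n-k}$ experts. On this interval, $F_t\le8m/3$ by (a) and the valley property. By the induction on time, $F_{t-1}>0$ on $[N]$, so $\min F_t\ge-1-2\sigma\ge-\theta m$. Every expert in the interval is thus within $3m=\Lambda g$ of $\min F_t$. With \eqref{eq:narrow}, this gives
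\[
\frac{S_t(\Lambda g)}{S_t(g)}>Q-2=\frac{2\beta g}{n^4\bar t}.
\]
Any two values of $F_t$ differ by at most $t+2\sigma$. Hence \eqref{eq:peak} and \eqref{eq:slack} imply that $t>g-2\sigma>b_0+1$, and so $\bar t\le2t$. By \eqref{eq:gamma}, we obtain $g\le\Gamma$. This contradicts $g\ge\theta B/2>\Gamma$.

\emph{Step 3: Claims (a) and (b) for $k$ imply (a) for $k+1$.} The tracker of a marked cell was started at some time $s\le t$ with value $h_{s-1}(x)$. Either $s=0$ and this value is $B$, or the cell was unmarked at time $s-1$ and (b) applies. By \eqref{eq:reading}, the reading is $\epsilon_{k+1}$-accurate and at least $B_{k+1}$. The extension $h$ of $f^k_t$ to $G_{k+1}$ therefore satisfies $h\ge B_{k+1}$ and
\[
(1-\epsilon_{k+1})h\le F_t\le(1+\epsilon_{k+1})h.
\]
Applying $\mathsf{V}$ preserves these inequalities and fixes the restriction of $F_t$ to $G_{k+1}$.

\emph{Step 4: Claim (c).} Every base is at least $B/2$, so every tolerance is at least $b_0$. Every reading is $1/3$-accurate, so the base of a tracker on $i$ satisfies $v\le2\hat F\le3F_t(i)\le9T$. Its tolerance is thus at most $T$.

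A tracker has load $1/(\theta^2v)$. Fix a layer. Since $F_t$ is a valley, at most one of its cells has $F_t(x)<\underline F$, and a tracker there has $1/v\le2/B$. In any other marked cell, $F_t(x)\ge2u/3$, so $\hat F\ge u/2$ and $v\ge u/4$.

Moving outward along either monotone branch of $f^k_t$, the values $u$ of successive steep cells grow by a factor greater than $1+\theta$. The sum of $1/u$ over steep cells is therefore at most $2(1+\theta)/(\theta m)\le3/(\theta m)$. At most $Q$ further cells are marked. Summing over the trackers of the layer gives
\[
\sum\frac1v\le\frac2B+\frac{12}{\theta m}+\frac{4Q}{m}\le\frac{18}{B}+\frac{24}{\theta B}+\frac{8\beta\theta}{n^4\bar t}.
\]
The trackers at $1$ and $N$ add at most $2/B$. The total load is at most
\[
\frac{n}{\theta^2}\Big(\frac{25}{\theta B}+\frac{8\beta\theta}{n^4\bar t}\Big)=\frac{25\cdot36^3n^4}{B}+\frac{288\beta}{n^2\bar t}\le\frac{300\beta}{n^2\bar t},
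\]
where we used \eqref{eq:B} and $\bar t\le2T$. This completes the induction.

Finally, (a) for $k=n$ gives $F_T(i)\ge B/3\ge\sigma$ for all $i\in[N]$. Hence $-H_i(T)\le B+\sigma-F_T(i)\le B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In case (i), \eqref{eq:gamma} gives $\Gamma(x)\le\kappa T/x$.

For (ii), fix a maximizer of $U_t$, and suppose that exactly $j$ experts to its right and $j'$ to its left have gap at most $g$. Let $A\ge1$ be an integer. By concavity, an expert at distance at least $A(j+1)$ to the right has gap greater than $Ag$, and likewise on the left. Thus
\begin{equation}\label{eq:concave}
S_t(Ag)\le A(j+j'+2)\le2A\,S_t(g).
\end{equation}
We may take $\kappa=2\Lambda=216n$.

For (iii), put $\rho=(g/(La_t))^{1/\nu}$. Experts within distance $\rho$ of $m_t$ have gap at most $g$, and experts with gap at most $\Lambda g$ are within distance $(\Lambda L)^{1/\nu}\rho$. Applying \eqref{eq:concave} to the concave function $-|i-m_t|$ gives $\kappa\le2\lceil(\Lambda L)^{1/\nu}\rceil$.
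\end{proof}

\subsection{A Continuum of Experts}
Let the experts be indexed by $[0,1]$, and suppose that every running total is concave. Apply MESH to a uniform grid of $2^n+1$ points, where $n=\lceil\log_2T\rceil$. Any point lies within $1/T$ of a grid point in the direction of the farther endpoint. By concavity, this move loses at most $2$ in total reward. Corollary~\ref{cor:main} therefore gives regret $\mathcal{O}(\ell^6\sqrt{T})$ against all of $[0,1]$. In terms of losses, the $\tO(\sqrt{T})$ rate of one-dimensional bandit convex optimization~\cite{bdkp} needs only bounded losses whose partial sums are convex.

\section{LOWER BOUNDS}\label{sec:lower}
Theorem~\ref{thm:lower} shows that the dependence on $\kappa$ cannot be improved, that structure at the ends of doubling epochs is insufficient, and that the result does not extend to higher dimensions. In each construction, the adversary is oblivious and each expert always recommends its own action. The bounds therefore hold even with unlimited queries. The proof is in the appendix.

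The epochs in~\cite{meng} double in length, so the last one covers at least half of the horizon. If the instances in part (ii) are extended by copies of the last expert, they satisfy the structural assumption of that paper. Their regret is of order $\sqrt{KT}$, the rate without any structure.

\begin{Thm}\label{thm:lower}
For every learner and all sufficiently large $T$, there are instances with the following properties.
\begin{enumerate}[(i)]
\item Given $9\le\kappa\le T$, the conditions of Corollary~\ref{cor:main}(i) hold with $\sigma=0$, and the expected regret is $\Omega(\sqrt{\kappa T})$.
\item Given a partition of $[T]$ into epochs, the last of length at least $T/2$, there are $K=\lceil T^{1/3}\rceil$ experts, the total over each epoch is concave, its smallest maximizer is nondecreasing across epochs, and the expected regret is $\Omega(T^{2/3})$.
\item Given $d\ge2$, the experts are the points of $[-1,1]^d\cap T^{-1}\mathbb{Z}^d$, the rewards are restrictions of $1$-Lipschitz functions from $[-1,1]^d$ to $[0,1]$ whose partial sums are all concave, and the expected regret is $\Omega(T^{\alpha_d})$, with $\alpha_d$ as in \eqref{eq:alpha}. Here the constant and the threshold on $T$ depend on $d$.
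\end{enumerate}
\end{Thm}

\section{DISCUSSION}\label{sec:discussion}
A shape constraint on running totals can replace a constraint on each round when the experts are linearly ordered. It yields gap-dependent regret with one query per round and no dependence on the number of actions. This answers the question of~\cite{meng} about acceleration in two parts: their epoch-wise assumption gives no such guarantee, whereas its running-total counterpart does.

Several questions remain. We have not optimized the constants or the logarithmic factors, and MESH needs to know $T$. Without knowledge of $\kappa$, the choice $\beta=\sqrt{T}$ gives only $\tO(\kappa\sqrt{T}+\sigma)$. For $d\ge2$, the optimal exponent for Lipschitz rewards with concave running totals lies between $\alpha_d$ and the value $(d+1)/(d+2)$ given by uniform discretization, and we have not determined it.

\appendix

\section{Proofs of Lemmas~\ref{lem:conc}--\ref{lem:tracker}}
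We first collect some consequences of Assumption~\ref{as:caller}. Since $v_z\ge b_z$,
\begin{equation}\label{eq:loads}
\sum_{t=1}^T\sum_{z\in\PP_t}\frac1{b_z}\le\sum_{t=1}^T\sum_{z\in\PP_t}\frac{v_z}{b_z^2}\le\lambda\ell.
\end{equation}
Also $|\PP_t|/T\le\lambda/b_0\le1$, so at most $T^2$ probes are ever open. Next,
\[
\sum_{z\in\PP_t}\gamma_z(t)\le c\Big(1+\frac{t}{b_0}\Big)\frac{\lambda}{t+b_0}\le1.
\]
For $t<\tau$, it follows that $p_z(t)\ge(w_z(t)+\gamma_z(t))/2$, and so
\begin{equation}\label{eq:p}
\frac1{p_z(t)}\le\frac{2b_z^2}{c(b_z+t-s_z)}\le\frac{2b_z}{c}.
\end{equation}
Let $\E_t$ denote expectation given the past and the adversary's choices in round $t$. These determine $\PP_t$ and the event $\{t<\tau\}$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the standard supermartingale behind Freedman-type inequalities~\cite{beygelzimer}. Fix $j\le T^2$, and let $z$ be the $j$th probe to be opened. In rounds $t<\tau$ with $z\in\PP_t$, define
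\[
W_t\defeq\frac{2\ell}{b_z}\Big[\frac{(1-Y(t))\ind{Z_t=z}}{p_z(t)}-(1-y_{i_z}(t))\Big].
\]
Set $W_t=0$ in all other rounds. The bracket is the increment of $\hat D_z-D_z$ and has conditional mean zero. Its absolute value and its conditional second moment are both at most $1/p_z(t)$. By \eqref{eq:p}, $|W_t|\le4\ell/c\le1$ and
\[
\sum_t\E_tW_t^2\le\frac{8\ell^2}{c}\sum_{a=1}^T\frac1{b_z+a}\le\ell.
\]
Since $e^x\le1+x+x^2$ for $x\le1$, both processes $\exp\big(\sum_{s\le t}(\pm W_s-\E_sW_s^2)\big)$ are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\ell}$ we have $|\sum_{s\le t}W_s|\le2\ell$ for all $t$. This is the first condition of $\mathfrak{E}$ for $z$.

For $t<\tau$, \eqref{eq:p} gives $0\le X_t\le1$, so $\E_te^{X_t}\le e^{2\E_tX_t}$. By \eqref{eq:loads}, $2\sum_{t<\tau}\E_tX_t\le c\lambda\ell$. Markov's inequality gives the second condition with probability at least $1-e^{-\ell}$. The total failure probability is at most $(2T^2+1)e^{-\ell}\le\delta$.
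\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix an outcome in $\mathfrak{E}$. Extend $\hat D_z$ by zero before $z$ opens, and keep it constant after $z$ closes. Summing over all probes that are ever open, let
\[
\Phi(t)\defeq\sum_z\frac{b_z}{\ell}\exp\big(-\ell-\ell\hat D_z(t)/b_z\big).
\]
Then $\Phi(0)\le T^3e^{-\ell}\le1$. Consider a round $t<\tau$, and omit the argument $t$. We have $\hat d_z\ge-1$ and $b_z\ge\ell$, so
\[
\Phi(t)-\Phi(t-1)\le\sum_{z\in\PP_t}w_z\Big(-\hat d_z+\frac{\ell\hat d_z^2}{b_z}\Big).
\]
The identity $\sum_zp_z\hat d_z=0$ and the bound $\hat d_z\le\ind{Z_t=z}/p_z$ give
\[
-\sum_zw_z\hat d_z=\sum_z\gamma_z\hat d_z\le2X_t+\sum_z\frac{c(t-s_z)}{b_z^2}\hat d_z.
\]
The bounds $\hat d_z^2\le1+\ind{Z_t=z}/p_z^2$ and $w_z\le\min\{1,2p_z\}$ give
\[
\sum_z\frac{\ell w_z\hat d_z^2}{b_z}\le\sum_z\frac{\ell}{b_z}+X_t.
\]

Now fix $t_0<\tau$. For a probe that has been open by round $t_0$, let $t_z$ be its last open round up to $t_0$. Assumption~\ref{as:caller}(iii) and \eqref{eq:p} imply that $\hat D_z(t_z)\le v_z+b_z$. For $s_z\le t<t_z$, the inequality $w_z(t+1)\le1$ implies that $\hat D_z(t)\ge-b_z$. Summation by parts yields
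\begin{align*}
\sum_{t=s_z+1}^{t_z}(t-s_z)\hat d_z(t)&=\sum_{t=s_z}^{t_z-1}\big(\hat D_z(t_z)-\hat D_z(t)\big)\\
&\le3v_z(t_z-s_z).
\end{align*}
After multiplication by $c/b_z^2$, these terms sum to at most $3c\lambda\ell$ by \eqref{eq:loads}. Altogether,
\begin{align*}
\Phi(t_0)&\le1+\lambda\ell^2+3(c\lambda\ell+\ell)+3c\lambda\ell\\
&\le7c\lambda\ell=b_0/\ell.
\end{align*}
As $b_z\ge b_0$, we conclude that
\[
\sum_z\exp\big(-\ell-\ell\hat D_z(t_0)/b_z\big)\le1\quad(0\le t_0<\tau).
\]
If $\tau\le T$, the case $t_0=\tau-1$ contradicts the definition of $\tau$. Hence $\tau=T+1$. Each summand is at most $1$, so $\hat D_z(t_0)\ge-b_z$ for all $t_0\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracker}]
The bounds on $v$ and $\hat F$ follow from the renewal rule and $\hat D_z\ge-\theta v$. The difference $\hat F-v_0$ is the sum of the latest values of $\hat D_z$ over the tracker's successive probes, and $H_i(t)-H_i(s)$ is the corresponding sum of the $D_z$. By \eqref{eq:track}, they differ by at most the sum of the tolerances. The tolerances at least double at each renewal, and the last is $\theta v$.
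\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We use rewards $y_i(t)=1/2+\mu_t(i)+\zeta_t$, where $|\mu_t|\le1/4$ is deterministic and the $\zeta_t$ are independent with density $\varphi(\zeta)=4\cos^2(2\pi\zeta)$ on $[-1/4,1/4]$. As in~\cite{gl}, the noise is shared by all actions. It therefore does not affect the shape of any total. If $I_t$ is the learner's choice, the regret equals
\[
\max_i\sum_t\mu_t(i)-\sum_t\mu_t(I_t).
\]
Write $P_j$ and $\E_j$ for the law of the interaction and its expectation under a sequence $\mu^j$. Lemma~\ref{lem:hidden} is a standard change-of-measure argument adapted to bounded noise.

\begin{Lemma}\label{lem:hidden}
There is an absolute $c_0\in(0,1/16)$ with the following property. Let $\T$ be a set of $M$ rounds, let $\mathcal{I}$ be a set of experts, and let $V=\sum_{t\in\T}\ind{I_t\in\mathcal{I}}$. Suppose that $\mu^1_t(i)\le\Delta\ind{t\in\T,\,i\in\mathcal{I}}$ for some $\Delta>0$, and that
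\[
\E_0\sum_t\big(\mu^1_t(I_t)-\mu^0_t(I_t)\big)^2\le c_0,\qquad\E_0V\le\frac M8.
\]
Then $\E_1\sum_t\mu^1_t(I_t)\le3\Delta M/8$.
\end{Lemma}

\begin{proof}
The function $\sqrt\varphi$ is absolutely continuous on $\mathbb{R}$, with $\|(\sqrt\varphi)'\|_2^2=4\pi^2$. Hence the Hellinger affinity between $\varphi$ and its shift by $a$ is at least $1-2\pi^2a^2$.

Put $a_t=\mu^1_t(I_t)-\mu^0_t(I_t)$, $\epsilon=(32\pi)^{-2}$, and $c_0=\epsilon/8$. Let $P'$ be the law in which round $t$ uses $\mu^1$ if $\sum_{s\le t}a_s^2\le\epsilon$ and uses $\mu^0$ otherwise. Along every path, the squared shifts between $P_0$ and $P'$ sum to at most $\epsilon$. Backward induction over rounds, using $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$, shows that their affinity is at least $1-2\pi^2\epsilon$. Their total variation distance is thus at most $2\pi\sqrt\epsilon=1/16$.

The laws $P'$ and $P_1$ agree on the event $\sum_ta_t^2\le\epsilon$. By Markov's inequality, its complement has $P'$-probability at most $1/8+1/16$. The distance between $P_0$ and $P_1$ is therefore at most $1/4$, and $\E_1V\le3M/8$.
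\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Choose $N=2^n+1\ge9$ in $[\kappa/2,\kappa]$, and let $\Delta=\sqrt{c_0N/T}$. Under $\mu^0=0$, some expert $j$ is played at most $T/N$ times in expectation. Set $\mu^1_t(i)=\Delta\ind{i=j}$. The running totals are unimodal, and all growth ratios are at most $N$. By Lemma~\ref{lem:hidden}, the expected regret is at least $5\Delta T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $M=\lfloor T/4\rfloor$ and $\Delta=\sqrt{c_0}/K$. Split the last $2M$ rounds into consecutive blocks $\T$ and $\T'$ of length $M$. For $j\in[K]$, set
\[
\mu^1_t(i)=\begin{cases}\Delta\ind{i=j},&t\in\T,\\-\Delta(|i-j|-1)_+,&t\in\T',\end{cases}
\]
and set $\mu^1_t=0$ earlier. Up to a constant, the total over the last epoch is $\Delta M(1-|i-j|)$. The totals over the other epochs are constant in $i$.

Let $\mu^0$ equal $\mu^1$ on $\T'$ and vanish elsewhere. Under $\mu^0$, the play during $\T$ does not depend on $j$. We can therefore choose $j$ so that $\E_0V\le M/K$ for $\mathcal{I}=\{j\}$. Since $\Delta^2M/K\le c_0$, Lemma~\ref{lem:hidden} gives expected regret at least $5\Delta M/8=\Omega(T^{2/3})$.
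\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
We describe losses in three phases of length $M=\lfloor T/3\rfloor$, followed by zero losses. The first phase hides a small corner on the boundary of a convex set of optimal points. The second reveals only its approximate location. The third makes the corner strictly optimal.

Put $q=d-1$ and write points as $(x,z)\in\mathbb{R}^q\times\mathbb{R}$. With $c_1=(c_0/2)^{1/(q+2)}$, let
\[
\rho=T^{-\frac{q+1}{q^2+6q+4}},\qquad\Delta=c_1\big(\rho^{2q}/T\big)^{\frac1{q+2}}.
\]
Then $\rho^{-q-2}=T^{\alpha_d}$, $\Delta T=c_1T^{\alpha_d}$, and $\Delta/\rho^2\to0$.

\emph{Step 1: The instances.} For $u,v\in\mathbb{R}^q$ with $|u|\le1/2$ and $|v-u|\le\rho$, define
\begin{align*}
\omega&=\sqrt{|v-u|^2+3\rho^2+\Delta},\\
a(x)&=|x|^2-|x-u|^2-3\rho^2,\\
\psi_1(x)&=|x|^2-(\omega-|x-v|)_+^2,\\
\psi(x)&=\max\{\psi_1(x),a(x)\}.
\end{align*}
For large $T$, we have $\omega^2\le5\rho^2$ and $\omega-|v-u|\ge\rho$. The function $a$ is affine. The function $\psi_1$ is convex because $s^2-(\omega-s)_+^2$ is convex and nondecreasing for $s\ge0$. If $|x-v|\le\omega$, then
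\begin{align*}
\psi_1(x)-a(x)&=-\Delta+2\omega|x-v|+2\langle x-v,v-u\rangle\\
&\ge-\Delta+2\rho|x-v|.
\end{align*}
Elsewhere $\psi_1>a$. Consequently,
\begin{equation}\label{eq:tip}
0\le\psi-\psi_1\le\Delta\ind{|x-v|<\Delta/(2\rho)}.
\end{equation}
The losses in the three phases are
\begin{gather*}
L_1=(z+\psi)_+,\qquad L_2=(-z-a)_+,\\
L_3=G-L_1-L_2,
\end{gather*}
where $G=\max\{z+\psi_1,\,-z-a,\,\psi_1-a\}$. The functions $L_1$, $L_2$, and $G$ are convex. After $j$ rounds of the third phase, the cumulative loss is $(M-j)(L_1+L_2)+jG$. All cumulative losses are therefore convex.

Since $\psi\ge a$, we have $L_1+L_2=\max\{z+\psi,-z-a,\psi-a\}$. By \eqref{eq:tip},
\[
0\le-L_3\le\Delta\ind{|x-v|<\Delta/(2\rho)}.
\]
Also $G=-\Delta/2$ at the point $(v,\Delta/2-a(v))$, which lies in $[-1,1]^d$ for large $T$.

Let $L_0=(z+|x|^2)_+$. Choose $\eta\in(0,1]$, depending only on $d$, so that each $\eta L_j$ is $1$-Lipschitz and bounded in absolute value by $1/4$ on $[-1,1]^d$. Let $\mu^1$ equal $-\eta L_1$, $-\eta L_2$, and $-\eta L_3$ in the three phases. Let $\mu^0$ equal $-\eta L_0$, $-\eta L_2$, and $0$.

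\emph{Step 2: The choice of $u$.} The quantity $E=\E_0\sum_{t\le M}L_0(I_t)$ depends on neither $u$ nor $v$. The instance with loss $\eta L_0$ in the first phase and zero afterwards is admissible and has expected regret $\eta E$. We are done unless
\[
E\le\frac{c_0}{10\cdot16^q}\,\rho^{-q-2},
\]
which we now assume. We have $0\le L_0-L_1\le\min\{L_0,\omega^2\}$, and $L_0=L_1$ when $|x-u|\ge4\rho$. Thus
\[
(L_0-L_1)^2\le5\rho^2L_0\ind{|x-u|<4\rho}.
\]
By a volume argument, there are at least $(16\rho)^{-q}$ choices of $u$ for which the sets $\{|x-u|<4\rho\}$ are disjoint. For one of them,
\[
\E_0\sum_{t\le M}(L_0-L_1)^2(I_t)\le5\rho^2(16\rho)^qE\le c_0/2.
\]

\emph{Step 3: The choice of $v$.} Fix this $u$. The sequence $\mu^0$ does not depend on $v$. There are at least $(\rho^2/\Delta)^q\ge8$ choices of $v$ for which the sets $\mathcal{I}=\{|x-v|<\Delta/(2\rho)\}$ are disjoint. For one of them, the number $V$ of visits to $\mathcal{I}$ in the third phase satisfies $\E_0V\le M(\Delta/\rho^2)^q$. That phase then contributes at most $\Delta^{q+2}\rho^{-2q}T=c_0/2$ to the expected sum of squared differences.

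Lemma~\ref{lem:hidden} now gives $\E_1\sum_t\mu^1_t(I_t)\le3\eta\Delta M/8$. The function $\sum_t\mu^1_t=-\eta MG$ is $T$-Lipschitz, so it is at least $\eta\Delta M/2-\sqrt d$ at some grid point. The expected regret is at least $\eta\Delta M/8-\sqrt d=\Omega(T^{\alpha_d})$.
\end{proof}

\end{document}
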